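# Unseeded low-rank graph matching with growing rank: an exp(Õ(d)) algorithm and a nearly matching lower bound under randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2018a) matches two networks of fixed rank $d$ by searching for an orthonormal transformation with $O(d^2)$ parameters, and motivates the low-rank model by approximations of rank $\log n$. A grid search over these parameters, however, stops being polynomial at rank $\sqrt{\log n}$. We study how far the rank can grow.

We give a randomized algorithm that minimizes the mean squared matching error up to an additive $\varepsilon$ in time $\exp\{O(d\,\varepsilon^{-8}\log^8(2d/\varepsilon))\}\,n^{O(1)}$. It applies to all edge probability matrices of rank $d$, and yields a consistent polynomial-time estimator for $d=o(\log n/(\log\log n)^8)$. Two lower bounds show that little more is possible. First, consider pairs whose optimal matching error tends to zero. Under the randomized Exponential Time Hypothesis (ETH), consistency on all such pairs of rank $(\log n)^\alpha$, $1<\alpha\le2$, is impossible in time $\exp\{O((\log n)^\beta)\}$ for any $\beta<\alpha$. Our algorithm attains the exponent $\alpha$. Second, when the two networks have independent latent positions, there are graphons of rank at most $a\log n$, for every $a>0$, for which no consistent matching exists.

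## 1 Introduction

In unseeded graph matching, we observe two networks on $n$ nodes and look for a correspondence under which their edge probabilities agree. No part of the correspondence is known in advance. For probability matrices of rank $d$, Zhang (2018a) treats this as the registration of two point clouds in $\mathbb R^d$. The method estimates an orthonormal transformation by comparing Laplace transforms, and then solves one linear assignment problem.

The theory in that paper keeps $d$ fixed, whereas its case for the generality of the model lets $d$ grow. In particular, it appeals to the logarithmic-rank approximations of Udell and Townsend (2019). The dependence on $d$ therefore determines how far the approach reaches. A grid of constant resolution on the orthogonal group has $\exp\{\Theta(d^2)\}$ points, which suggests a barrier at rank $\sqrt{\log n}$.

We show that this barrier can be passed. At fixed accuracy, a search of size $\exp(d\,\mathrm{polylog}\,d)$ suffices. The reason is that *edge probabilities are bounded*. In a bounded matrix of rank $d$, row features that are hard to learn interact very little with column features that are hard to learn. We make this precise in a decomposition theorem and build the algorithm on it.

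We then construct two examples that locate the actual limit at rank $(\log n)^{1+o(1)}$. The first is computational. It assumes randomized ETH, concerns pairs that are matchable up to a vanishing error, and shows that the exponent $d$ cannot be replaced by $d^{1-\gamma}$ for any $\gamma>0$. The second is unconditional and concerns two independent samples from one graphon. Both settings are raised in the discussion section of Zhang (2018a). Our algorithm also covers exactly matchable pairs, but the lower bounds do not.

## 2 Problem formulation

For $n\times n$ matrices, write
$$\langle X,Y\rangle=n^{-2}\sum_{i,j}X_{ij}Y_{ij},\qquad \|X\|=\|X\|_F/n .$$
The usual operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm of a vector. The letter $C$ denotes absolute constants.

Let $\mathcal W_{n,d}$ be the set of symmetric matrices in $[0,1]^{n\times n}$ of rank at most $d$. Their eigenvalues may be negative, repeated or arbitrarily small. For $U,V\in\mathcal W_{n,d}$, we observe symmetric adjacency matrices with independent entries
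$$A^{(1)}_{ij}\sim\text{Bernoulli}(U_{ij}),\qquad A^{(2)}_{ij}\sim\text{Bernoulli}(V_{ij}),\qquad i\le j .$$
We identify a permutation $\pi$ with the matrix $P$ having $P_{i,\pi(i)}=1$, and use the loss of Zhang (2018a):
$$\mathrm{Loss}_{U,V}(P)=\|U-PVP^T\|,\qquad \mathrm{Opt}_{U,V}=\min_P\mathrm{Loss}_{U,V}(P).$$

**Definition 1.** A sequence of pairs $(U,V)$, indexed by $n$, is *asymptotically matchable* if $\mathrm{Opt}_{U,V}\to0$. An estimator $\widehat P$ is *consistent at rank $d_n$* if $\mathrm{Loss}_{U,V}(\widehat P)\to0$ in probability along every asymptotically matchable sequence in $\mathcal W_{n,d_n}$.

A graphon $f:[0,1]^2\to[0,1]$ has rank at most $d$ if $f(u,v)=\sum_{k\le d}\lambda_k\psi_k(u)\psi_k(v)$. In the *independent-positions model*, $U_{ij}=f(u_i,u_j)$ and $V_{ij}=f(v_i,v_j)$, where all $2n$ positions are independent and uniform on $[0,1]$.

*Randomized ETH* asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT with $N_0$ clauses in time $O(2^{cN_0})$. Counting variables instead of clauses gives an equivalent hypothesis (Impagliazzo, Paturi and Zane, 2001).

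## 3 Related work

Arora, Frieze and Kaplan (2002) approximate dense quadratic assignment in time $n^{O(\varepsilon^{-2}\log n)}$. They guess a set of seeds, solve a linear program and round its solution, and we retain this outline. Dahan, Grohe, Neuen and Novotný (2026) improve the time to $n^{O(\varepsilon^{-2}(d+\log(1/\varepsilon)))}$ for bounded instances of VC dimension $O(d)$, which include ours. One can also discretize the $d\times d$ matrix of cross-moments between the two embeddings. At fixed accuracy and for $d\le\log n$, each of these bounds is $\exp\{\Omega(d^2)\}$. We know of no earlier bound whose exponent is subquadratic in the rank. Zhang (2018b) uses randomly chosen artificial seeds to obtain consistency for Lipschitz graphons.

Our decomposition combines three known ideas. The first is smoothing through a Gaussian channel, as in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). The second is Pisier's (1980) proof of the logarithmic bound on the $K$-convexity constant by Bernstein's inequality. The third is the sparse-grid formula of Smolyak (1963). A related effect of bounded entries appears in Lovett's (2016) square-root-of-rank bound for communication complexity.

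The computational example also uses established devices. Comparing a linear system with its homogeneous version comes from Cai, Fürer and Immerman (1992) and from the work of O'Donnell, Wright, Wu and Zhou (2014) on sparse robust isomorphism. Grouping constraints into blocks of square-root size follows Aaronson, Impagliazzo and Moshkovitz (2014). Our version keeps the rank linear in the size of the system, which is what makes it match the algorithm.

## 4 Our method

The input consists of symmetric matrices $F,G\in[0,1]^{n\times n}$, an integer $d\ge1$ and an accuracy $\varepsilon\in(0,1/2]$. In the statistical problem, $F$ and $G$ are the best rank-$d$ approximations of $A^{(1)}$ and $A^{(2)}$, with entries clipped to $[0,1]$.

Let $\mathcal D$ be the set of doubly stochastic matrices, and put
$$B(S,S')=\langle F,SGS'^T\rangle=n^{-2}\sum_{i,i',j,j'}S_{ii'}S'_{jj'}F_{ij}G_{i'j'} .$$
Since $\mathrm{Loss}_{F,G}(P)^2=\|F\|^2+\|G\|^2-2B(P,P)$, the task is to maximize $B(P,P)$.

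Guessing one exact seed costs a factor $n$. We guess *blurred* seeds instead. Let $x_i=n^{-1/2}Fe_i$, so that $|x_i|\le1$. Draw a uniform node $\iota$ and an independent $g\sim N(0,I_n)$, and observe
$$\xi=\sqrt t\,x_\iota+g .$$
The posterior distribution of $\iota$ is the probability vector $p_t(\xi)$ with entries proportional to $\exp(\sqrt t\,x_i^T\xi-t|x_i|^2/2)$. Define
$$T(t)=n\,\mathbb E[p_t(\xi)p_t(\xi)^T],\qquad T_k=T(2^k).$$
This Markov matrix replaces a node by a draw from its posterior at precision $t$. We will see that guessing a seed blurred by $T(t)$ costs a factor $e^{O(t)}$, whatever the value of $n$. The method uses many coarse seeds and a few precise ones.

Set
$$\kappa=4\lceil\log_4(2d)\rceil,\qquad \theta_K=(\kappa^2d/2^{K-1})^{1/6}.$$
Let $\mathcal I_K$ consist of the $2K+1$ pairs of nonnegative integers $(k,l)$ with $k+l\in\{K-1,K\}$, and let $\sigma_{kl}=(-1)^{K-k-l}$.

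The algorithm takes $\delta=\varepsilon/28$, the least $K\ge1$ with $3\sqrt{K+2}\,\theta_K\le\delta/2$, and
$$m=\lceil4(2K+1)^2/\delta^2\rceil,\qquad J=(2K+1)2^{K-1}m .$$
If $7\log_2(2n)>\delta\sqrt n$, it enumerates all permutations. Otherwise it computes Monte Carlo approximations $\widetilde T_0,\dots,\widetilde T_K$ with entrywise error at most $\delta/\{n(2K+1)\}$. It then runs $\lceil8e^{2J}\log(2n)\rceil$ independent trials of the following steps.

1. For each $(k,l)\in\mathcal I_K$, draw $2^lm$ independent uniform pairs $(i,i')\in[n]^2$. Let $(Y_{kl})_{jj'}$ be the average of $F_{ij}G_{i'j'}$ over these pairs.
2. Form $Y=\sum_{\mathcal I_K}\sigma_{kl}\widetilde T_lY_{kl}$ and the linear score $c(S)=n^{-1}\sum_{j,j'}Y_{jj'}S_{jj'}$.
3. Maximize $c(S)$ over $S\in\mathcal D$ subject to
$$B(S,S')\ge c(S')-3\delta\quad\text{for all }S'\in\mathcal D. \tag{1}$$
If this is infeasible, take $S=I$.
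4. Round $S$ to a permutation by Lemma 4 of the Appendix.

The output $\widehat P$ is the permutation with the smallest $\mathrm{Loss}_{F,G}$ over all trials.

Step 3 is a linear program of polynomial size. By duality for the assignment problem, (1) holds exactly when there are $a,b\in\mathbb R^n$ with
$$a_j+b_{j'}\le(FSG/n-Y)_{jj'}\ \text{ for all }j,j',\qquad n^{-1}\sum_j(a_j+b_j)\ge-3\delta .$$

## 5 Theory

Proofs are collected in the Appendix. We begin with the structural result. It says that a bounded matrix of rank $d$ is close to a short signed sum of blurred copies of itself. In every copy, the *product* of the row precision and the column precision is nearly linear in $d$.

**Theorem 1 (Decomposition).** Let $F\in[0,1]^{n\times n}$ and $U\in[-1,1]^{n\times n}$ be symmetric, with $\operatorname{rank}U\le d$ and $\eta=\|F-U\|$. For every $K\ge1$ with $\theta_K\le1$,
$$\Big\|F-\sum_{(k,l)\in\mathcal I_K}\sigma_{kl}\,T_kFT_l\Big\|\le3\sqrt{K+2}\,(\theta_K+\eta).$$

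Resolving the rows can take precision of order $d$, and so can resolving the columns. Doing both at once leads to the exponent $d^2$. Theorem 1 shows that this is never necessary.

**Theorem 2 (Running time and accuracy).** Put $L=\log(2d/\varepsilon)$. The algorithm runs in time
$$\exp\{Cd(L/\varepsilon)^8\}\,n^C .$$
Suppose $\|F-U\|\le\varepsilon/(C\sqrt L)$ for some symmetric $U\in[-1,1]^{n\times n}$ of rank at most $d$. Then, with probability at least $1-1/n$,
$$\mathrm{Loss}_{F,G}(\widehat P)^2\le\mathrm{Opt}_{F,G}^2+\varepsilon .$$

The theorem does not restrict the rank of $G$, and the two matrices need not be matchable.

**Corollary 3 (Consistency).** If $U,V\in\mathcal W_{n,d}$ and $n\ge CdL/\varepsilon^2$, the estimator computed from $A^{(1)},A^{(2)}$ satisfies
$$\mathrm{Loss}_{U,V}(\widehat P)^2\le\mathrm{Opt}_{U,V}^2+2\varepsilon$$
with probability at least $1-C/n$. In particular, consistency is achievable

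- in polynomial time at any rank $d_n=o(\log n/(\log\log n)^8)$;
- in time $\exp\{(\log n)^{\alpha+o(1)}\}$ at rank $(\log n)^\alpha$, for any fixed $\alpha\ge1$.

The next theorem shows that the exponent $\alpha$ is optimal for $1<\alpha\le2$. For larger $\alpha$, the algorithm of Arora, Frieze and Kaplan (2002) is faster than ours.

**Theorem 4 (Computational limit).** Assume randomized ETH. There is an absolute constant $c_0>0$ with the following property. Let $1<\alpha\le2$ and $\beta<\alpha$. For every randomized estimator with running time $\exp\{O((\log n)^\beta)\}$, there is an asymptotically matchable sequence of rank at most $(\log n)^\alpha$ along which
$$\limsup_{n\to\infty}\ \mathbb P\{\mathrm{Loss}_{U,V}(\widehat P)>c_0\}\ge1/4 .$$
This holds even if the estimator is given $U$ and $V$.

Thus, under the hypothesis, no polynomial-time estimator is consistent at rank $(\log n)^{1+\gamma}$ for any $\gamma>0$. Taking $\alpha=2$ shows that the time in Theorem 2 cannot be reduced to $\exp\{O(d^{1-\gamma})\}n^{O(1)}$, even for one sufficiently small fixed $\varepsilon$.

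For independent positions, the limit needs no complexity assumption.

**Theorem 5 (Statistical limit).** Consider the independent-positions model with graphons $f_n$.

(a) If $f_n$ has rank $o(\log n)$, then $\mathbb E\,\mathrm{Opt}_{U,V}\to0$.

(b) For every $a>0$, there are $c(a)>0$ and block-model graphons $f_n$ of rank at most $a\log n$ such that $\mathbb P\{\mathrm{Opt}_{U,V}\ge c(a)\}\to1$.

In this model, Corollary 3 therefore comes within a factor $(\log\log n)^8$ of the rank that unlimited computation can handle.

## 6 Examples

We describe the constructions behind the lower bounds here and verify them in Appendices C and D.

### Example 1: a matching that is hard to find

Start with a system of linear equations over $\mathbb F_2$, with three variable occurrences in each equation.

*A constraint graph.* Create a vertex for each equation and for each occurrence, $N$ vertices in all. Join each equation to its three occurrences. As in Papadimitriou and Yannakakis (1991), join the occurrences of each variable by a simple bounded-degree expander. In it, every set of $s$ vertices that is at most half of the total has at least $h_0s$ outgoing edges. Both $h_0\in(0,1]$ and the maximum degree $\Delta$ of the whole graph are absolute constants.

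Each vertex $v$ has a set $Z_v$ of allowed assignments of bits to its incident edges. An equation allows its four solutions, and an occurrence allows the two constant assignments. Each $Z_v$ is a coset of a linear space $Z_v^0$. A *configuration* selects one element of every $Z_v$. It *violates* an edge if the two endpoints give that edge different bits. Let $\nu^*$ be the least number of violated edges.

*Blocks.* Put $b=\lceil\sqrt N\rceil$ and $k=(2\Delta^2+2)b$. Partition the vertices into $k$ independent sets, possibly empty, each of size at most $b$, with at most one edge between any two sets. For a class $a$, let $Z_a=\prod_{v\in a}Z_v$ and $Z_a^0=\prod_{v\in a}Z_v^0$. Their common size is a power of two that is at most $4^b$.

Take an integer $r\ge2b$ and $n=k2^r$ nodes, split into $k$ equal blocks. Give node $i$ of block $a$ a label $z^i\in Z_a$ in the first network and a label $y^i\in Z_a^0$ in the second, using all labels equally often. If the classes of $i$ and $j$ are joined by an edge $e$, put
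$$U^0_{ij}=z^i_e\oplus z^j_e,\qquad V^0_{ij}=y^i_e\oplus y^j_e .$$
All other entries are zero.

*Identifying the blocks.* Let $H$ be a symmetric $k\times k$ matrix with independent fair bits on and above the diagonal. Let $\bar H$ be the corresponding $n\times n$ block matrix. The example is
$$U=\tfrac12(\bar H+\tfrac18U^0),\qquad V=\tfrac12(\bar H+\tfrac18V^0). \tag{2}$$
Each edge contributes rank at most four, so both ranks are at most $k+2\Delta N=O(N)$.

### Example 2: no good matching exists

Fix integers $h$ and $q$. With probability $1/2$, a node is a *carrier* and has a uniform label $z\in\{1/q,2/q,\dots,1\}^h$. Otherwise it is a *probe* and has a uniform type $j\in[h]$. A carrier with label $z$ and a probe of type $j$ are joined with probability $z_j$. All other edge probabilities are zero. This is a block model of rank at most $2h$.

## 7 Discussions

Negative eigenvalues are essential to Theorem 4. If $U$ is positive semidefinite, its trace is at most $n$. Its best rank-$r$ approximation then has entries in $[-1,1]$ and error at most $r^{-1/2}$. Given such a matrix, Theorem 2 applies with $d=O(\varepsilon^{-3})$, whatever the true rank. The positive semidefinite case, on which Zhang (2018a) concentrates, therefore stops being representative once the rank grows.

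Our results concern dense networks and the dependence on the rank. We have not optimized the powers of $L$ and $1/\varepsilon$, and the constants are too large for practical use. At fixed rank, our polynomial-time error bound is only logarithmic in $n$, so it does not replace the fixed-rank rate of Zhang (2018a).

Two questions remain. We do not know whether time $2^{O(d)}n^{O(1)}$ is possible at fixed accuracy. We also have no lower bound when $\mathrm{Opt}_{U,V}$ is exactly zero. With known matrices, that case reduces to graph isomorphism, so an analogue of Theorem 4 would show that randomized ETH rules out a polynomial-time isomorphism test.

## Appendix

### A. Proof of Theorem 1

Write $R(t)=I-T(t)$ and $R_k=I-T_k$.

**Lemma 1.**

(i) $T(t)$ is symmetric and doubly stochastic, and $0\preceq T(s)\preceq T(t)\preceq I$ for $s\le t$.

(ii) For $S\in\mathcal D$, the distribution $T(t)S/n$ on $[n]^2$ has Kullback–Leibler divergence at most $t/2$ from the uniform distribution.

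(iii) $\langle U,R(t)U\rangle\le\eta^2+d/t$.

*Proof.* Write $p=p_t(\xi)$. Its mean is the uniform vector. Hence $T(t)$ is symmetric, positive semidefinite and doubly stochastic, and
$$R(t)=n\,\mathbb E[\operatorname{diag}(p)-pp^T],\qquad n^{-1}v^TR(t)v=\mathbb E\operatorname{Var}(v_\iota\mid\xi). \tag{3}$$
An observation of lower precision can be simulated from one of higher precision. So the last expression is nonincreasing in $t$, which proves (i).

For (ii), draw a node from $p$ and then take one step of the Markov matrix $S$. The joint law of $\iota$ and the resulting node is $T(t)S/n$, and both marginals are uniform. Its divergence from uniform is thus a mutual information. By data processing, it is at most
$$I(\iota;\xi)\le\mathbb E\,\mathrm{KL}\big(N(\sqrt t\,x_\iota,I)\,\big\|\,N(0,I)\big)\le t/2 .$$

For (iii), let $u_i=n^{-1/2}Ue_i$. By (3), $\langle U,R(t)U\rangle$ is the least mean squared error for estimating $u_\iota$ from $\xi$. Let $\Pi$ project onto the column space of $U$. The estimator $\Pi\xi/\sqrt t$ has error $\Pi(x_\iota-u_\iota)+\Pi g/\sqrt t$, whose mean square is at most $\eta^2+d/t$. ∎

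The bound on the entries of $U$ enters through the next lemma.

**Lemma 2.** For all $s,t>0$,
$$\|FR(t)UR(s)F\|_*\le n^3\kappa/\sqrt{ts}.$$

*Proof.* Define the probability vector
$$\bar p_t(g)=n^{-1}\sum_ip_t(\sqrt t\,x_i+g).$$
Its mean is uniform. The Jacobian of $p_t$ is $\sqrt{t/n}\,(\operatorname{diag}(p)-pp^T)F$. Gaussian integration by parts and (3) give
$$\Gamma_t:=\mathbb E[\bar p_t(g)g^T]=\sqrt t\,n^{-3/2}R(t)F .$$

Fix an orthogonal $n\times n$ matrix $O$. Let $g'$ be an independent copy of $g$, put $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$, and define
$$h(\rho)=\mathbb E\big[\bar p_t(g)^TU\,\bar p_s(Og_\rho)\big],\qquad |\rho|\le1 .$$
The quantity inside the expectation is a weighted average of entries of $U$. Hence $|h(\rho)|\le1$.

Write $U=\sum_{a\le d}\lambda_a\phi_a\phi_a^T$ with orthogonal vectors satisfying $|\phi_a|^2=n$. Then $\sum_a|\lambda_a|\le\sqrt d\,\|U\|\le\sqrt d$. By Jensen's inequality, the functions $\phi_a^T\bar p_t(g)$ and $\phi_a^T\bar p_s(Og)$ have second moments at most one. Expand them in Hermite polynomials. Mehler's formula and Cauchy–Schwarz give
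$$h(\rho)=\sum_{r\ge0}c_r\rho^r,\qquad |c_r|\le\sqrt d .$$
The degree-one parts of $\bar p_t(g)$ and $\bar p_s(Og)$ are $\Gamma_tg$ and $\Gamma_sOg$, so
$$c_1=\operatorname{tr}(\Gamma_t^TU\Gamma_sO)=\sqrt{ts}\,n^{-3}\operatorname{tr}\{FR(t)UR(s)FO\}.$$

Truncate the series at degree $\kappa/4$. On $[-1/2,1/2]$, the remainder is at most $\sqrt d\,2^{-\kappa/4}\le1$, so the truncated polynomial is bounded by $2$ there. Bernstein's inequality states that a polynomial of degree at most $D$ bounded by $M$ on $[-w,w]$ has derivative at most $DM/w$ in absolute value at zero. Thus $|c_1|\le\kappa$. Maximizing over $O$ proves the lemma. ∎

**Lemma 3.** With $\theta=(\kappa^2d/(ts))^{1/6}$,
$$\langle U,R(t)UR(s)\rangle\le4(\theta+\eta)^2 .$$

*Proof.* Put $Z=R(t)UR(s)$ and $E=\langle U,Z\rangle$. The map $X\mapsto R(t)XR(s)$ is a self-adjoint positive semidefinite contraction, so $\|Z\|^2\le E$.

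Let $F_1$ be the part of the spectral decomposition of $F$ with eigenvalues larger than $n\theta/\sqrt d$ in absolute value. Its pseudoinverse satisfies $F_1=FF_1^+F$ and $\|F_1^+\|_{\rm op}\le\sqrt d/(n\theta)$. Lemma 2 gives
$$\langle F_1,Z\rangle=n^{-2}\operatorname{tr}(F_1^+FZF)\le\frac{\kappa\sqrt d}{\theta\sqrt{ts}}=\theta^2 .$$

The $d$ eigenvalues of $F$ that are largest in absolute value contribute at most $\theta^2$ to $\|F-F_1\|^2$. The others contribute at most $\eta^2$, by the Eckart–Young theorem. Hence $\|U-F_1\|\le\theta+2\eta$, and
$$E\le\theta^2+(\theta+2\eta)\sqrt E .$$
It follows that $\sqrt E\le2\theta+2\eta$. ∎

*Proof of Theorem 1.* Put $T_{-1}=0$ and $D_k=T_k-T_{k-1}\succeq0$. Define the linear maps
$$\mathcal H(X)=\sum_{\mathcal I_K}\sigma_{kl}T_kXT_l=\sum_{k=0}^KD_kXT_{K-k},$$
$$\mathcal G(X)=X-\mathcal H(X)=R_KX+\sum_{k=0}^KD_kXR_{K-k}.$$
Both are sums of tensor products of positive semidefinite matrices, and they add up to the identity. Therefore $0\preceq\mathcal G\preceq\mathrm{Id}$. Using $D_0\preceq I$ and $D_k\preceq R_{k-1}$, we get
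$$\|\mathcal G(U)\|^2\le\langle U,\mathcal G(U)\rangle\le2\langle U,R_KU\rangle+\sum_{k=1}^K\langle U,R_{k-1}UR_{K-k}\rangle .$$
Lemma 3 applies to each term of the sum with $ts=2^{K-1}$. Lemma 1(iii) applies to the first term, where $d/2^K\le\theta_K^2$. The right side is thus at most $4(K+2)(\theta_K+\eta)^2$. Finally, $\|\mathcal G(F)\|\le\|\mathcal G(U)\|+\eta$. ∎

### B. Proofs of Theorem 2 and Corollary 3

The rounding step is a version of the procedure of Arora, Frieze and Kaplan (2002).

**Lemma 4.** Given $S\in\mathcal D$, one can sample in polynomial time a permutation $P$ with
$$\mathbb E\,B(P,P)\ge B(S,S)-7\log_2(2n)/\sqrt n .$$

*Proof.* Let $Q\in[n,2n)$ be a power of two. Draw $Q$ independent permutations from a Birkhoff decomposition of $S$. Their average $\bar S$ satisfies $\mathbb EB(\bar S,\bar S)\ge B(S,S)-1/n$. We merge the permutations in pairs, for $\log_2Q$ rounds.

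To merge $\pi_1$ and $\pi_2$, cut each cycle of $\pi_1^{-1}\pi_2$ longer than $\lceil\sqrt n\rceil$ into arcs of at most that length, using at most $2\sqrt n$ arcs in total. On each arc or uncut cycle, use $\pi_1$ or $\pi_2$ according to an independent fair coin.

Condition on the start of a round. The average of the merged maps has the previous average as its mean. Two values of these maps are independent unless they belong to the same piece of the same map. So the expected value of the quadratic form decreases by at most $\lceil\sqrt n\rceil/n\le2/\sqrt n$.

A merged map is injective once the last point of each arc is removed. Reassigning those points makes it a permutation and changes the form by at most $4/\sqrt n$. Summing over the rounds proves the lemma. ∎

*Proof of Theorem 2.* The choice of $K$ gives $K=O(L)$ and $2^K=O(dL^5/\varepsilon^6)$. Hence $J=O(dL^8/\varepsilon^8)$. Enumeration is used only if $n=O(\varepsilon^{-3})$, and then costs $\exp\{O(\varepsilon^{-4})\}$.

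The entries of $npp^T$ lie in $[0,n]$. By Hoeffding's inequality, $\mathrm{poly}(n,K,1/\delta)$ samples give all the $\widetilde T_l$ to the required accuracy with probability at least $1-1/(2n)$. Polynomially many bits of precision suffice. This proves the time bound, and we condition on this accuracy from now on.

Let $P^*$ maximize $B(P,P)$. We first analyze Step 1 under an auxiliary law $\mathbb Q$, in which the pairs for the index $(k,l)$ are drawn independently from $T_kP^*/n$. Put $Z_{kl}=Y_{kl}-\mathbb E_{\mathbb Q}Y_{kl}$. Since $T_l$ is symmetric, for $S\in\mathcal D$ we have
$$n^{-1}\sum_{j,j'}(T_lY_{kl})_{jj'}S_{jj'}=B(T_kP^*,T_lS)+\sum_{j,j'}(T_lS/n)_{jj'}(Z_{kl})_{jj'}. \tag{4}$$
Let $e_{kl}$ be the supremum over $S\in\mathcal D$ of the absolute value of the last term. Lemma 1(ii) and the Donsker–Varadhan inequality give, for every $\lambda>0$,
$$e_{kl}\le\frac1\lambda\Big\{2^{l-1}+\log\Big(n^{-2}\sum_{j,j'}e^{\lambda|(Z_{kl})_{jj'}|}\Big)\Big\}.$$
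Each entry of $Y_{kl}$ averages $2^lm$ independent variables in $[0,1]$. By Hoeffding's lemma and Jensen's inequality,
$$\mathbb E_{\mathbb Q}e_{kl}\le\inf_{\lambda>0}\Big\{\frac{2^{l-1}+\log2}{\lambda}+\frac{\lambda}{8\cdot2^lm}\Big\}\le m^{-1/2}.$$
By Markov's inequality and the choice of $m$, the event $\mathcal E=\{\sum_{\mathcal I_K}e_{kl}\le\delta\}$ has $\mathbb Q(\mathcal E)\ge1/2$.

Now let $\mathbb P$ be the uniform law that Step 1 actually uses. By Lemma 1(ii),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{\mathcal I_K}2^lm\cdot2^{k-1}\le J .$$
Data processing gives $\mathbb Q(\mathcal E)\log\{1/\mathbb P(\mathcal E)\}\le J+\log2$. Hence $\mathbb P(\mathcal E)\ge e^{-2J}/4$.

The assumption on $\|F-U\|$ and Theorem 1 give $\|F-\mathcal H(F)\|\le\delta$. Since $\|P^*GS^T\|\le1$,
$$\Big|B(P^*,S)-\sum_{\mathcal I_K}\sigma_{kl}B(T_kP^*,T_lS)\Big|=\big|\langle F-\mathcal H(F),P^*GS^T\rangle\big|\le\delta .$$
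Replacing the $T_l$ by the $\widetilde T_l$ changes the score by at most $\delta$. Together with (4), this shows that on $\mathcal E$,
$$\sup_{S\in\mathcal D}|c(S)-B(P^*,S)|\le3\delta .$$
So $P^*$ satisfies (1), and the solution $S$ of Step 3 obeys
$$B(S,S)\ge c(S)-3\delta\ge c(P^*)-3\delta\ge B(P^*,P^*)-6\delta .$$

After rounding, the nonnegative gap $B(P^*,P^*)-B(P,P)$ has mean at most $7\delta$. It is at most $14\delta$ with probability at least $1/2$, and the excess squared loss is then at most $28\delta=\varepsilon$. Each trial thus succeeds with probability at least $e^{-2J}/8$. All trials fail with probability at most $1/(2n)$. ∎

*Proof of Corollary 3.* With probability at least $1-4e^{-n}$, we have $\|A^{(1)}-U\|_{\rm op}\le C\sqrt n$ (Vershynin, 2018, Corollary 4.4.8). The rank-$d$ truncation of $A^{(1)}$ then differs from $U$ by a matrix of rank at most $2d$ and operator norm at most $2C\sqrt n$. Clipping does not increase the Frobenius error. Hence $\|F-U\|=O(\sqrt{d/n})$, and likewise $\|G-V\|=O(\sqrt{d/n})$.

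Theorem 2 therefore applies. The squared losses for $(F,G)$ and $(U,V)$ differ by $O(\sqrt{d/n})$ uniformly in $P$, which gives the stated bound. For the first consequence, take $\varepsilon=(d_n/\log n)^{1/8}\log\log n$. For the second, take $\varepsilon=1/\log\log n$. In both cases $\varepsilon\to0$ and $L=O(\log\log n)$. ∎

### C. Proof of Theorem 4

We use the following result of Moshkovitz and Raz (2010).

> There is a polynomial-time reduction from 3SAT with $N_0$ clauses to systems of at most $N_0^{1+o(1)}$ three-variable linear equations over $\mathbb F_2$. For a satisfiable formula, some assignment satisfies a fraction $1-o(1)$ of the equations. For an unsatisfiable formula, every assignment satisfies at most a fraction $1/2+o(1)$.

By repeating the system, we may assume it has at least $N_0$ equations. We apply Example 1 to it, so that $N=N_0^{1+o(1)}$.

**Step 1: the constraint graph.** Let $u^*$ be the least number of unsatisfied equations. We claim that
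$$h_0u^*\le\nu^*\le u^*. \tag{5}$$
For the upper bound, use an optimal assignment and flip one bit at each unsatisfied equation vertex. For the lower bound, take any configuration and give each variable the majority value of its occurrences. Every unsatisfied equation has a violated incident edge or a minority occurrence. The number of violated expander edges is at least $h_0$ times the number of minority occurrences. This proves (5).

**Step 2: the partition exists.** We use greedy harmonious colouring (compare Lee and Mitchem, 1987). When colouring a vertex, forbid

- the colours already used $b$ times, of which there are at most $b$;
- the colours of vertices within distance two, of which there are at most $\Delta^2$;
- the colours already joined by an edge to the colour of a neighbour, of which there are at most $\Delta^2b$.

Fewer than $k$ colours are forbidden. The rules keep each class independent and prevent a second edge between any two classes.

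**Step 3: permutations that preserve the blocks.** For such a $\pi$ and a node $i$ in block $a$, put $w^i=z^i\oplus y^{\pi(i)}\in Z_a$. If $e$ joins the classes of $i$ and $j$, then $U^0_{ij}\ne V^0_{\pi(i)\pi(j)}$ exactly when $w^i_e\ne w^j_e$. Choosing one uniform node independently from each block thus gives a random configuration, and
$$\|U^0-PV^0P^T\|^2=2k^{-2}\,\mathbb E[\text{number of violated edges}]\ge2\nu^*/k^2. \tag{6}$$
If $w^*$ is an optimal configuration, we can choose $\pi$ with $y^{\pi(i)}=z^i\oplus w^*_a$ throughout each block $a$. This gives equality in (6). By (2), for every $H$,
$$\mathrm{Opt}_{U,V}^2\le\nu^*/(128k^2). \tag{7}$$

**Step 4: other permutations do not help.** We first show that, with probability $1-o(1)$, $H$ has the following property. For every map $\varphi:[k]\to[k]$ with $s$ non-fixed points, at least $sk/32$ unordered pairs $a\ne a'$ satisfy $H_{aa'}\ne H_{\varphi(a)\varphi(a')}$.

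Fix $\varphi$ and let $k\ge4$. At least $s(k-2)/2\ge sk/4$ unordered pairs differ from their images. Draw an arrow from each of them to its image, which may be a diagonal pair. Out-degrees are at most one, so cycles are disjoint, and each has length at least two. Deleting one arrow per cycle leaves a forest with at least $sk/8$ arrows. The disagreements of $H$ along a forest are independent fair bits. By Hoeffding's inequality, the property fails for $\varphi$ with probability at most $e^{-sk/64}$. The union bound is $\sum_{s\ge1}k^{2s}e^{-sk/64}=o(1)$.

Assume the property, and suppose $\pi$ moves a fraction $\mu$ of the nodes out of their blocks. Put
$$D=\bar H-P\bar HP^T,\qquad D^0=U^0-PV^0P^T .$$
Choose one uniform node independently from each block $a$, and let $\varphi(a)$ be the block of its image. Then $\mathbb Es=\mu k$, so $\|D\|^2\ge\mu/16$.

Some block-preserving permutation agrees with $\pi$ outside $\mu n$ nodes. Hence (6) gives $\|D^0\|^2\ge2\nu^*/k^2-2\mu$. Both $D$ and $D^0$ have entries in $\{0,\pm1\}$, so $|\langle D,D^0\rangle|\le\|D\|^2$. Therefore
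$$4\,\mathrm{Loss}_{U,V}(P)^2=\|D+\tfrac18D^0\|^2\ge\tfrac34\|D\|^2+\tfrac1{64}\|D^0\|^2\ge\frac{\mu}{64}+\frac{\nu^*}{32k^2}.$$
So (7) is an equality with probability $1-o(1)$.

**Step 5: the reduction.** There are $N/4$ equations, and $k^2=\Theta(N)$. By (5) and (7), satisfiable formulas give $\mathrm{Opt}_{U,V}=o(1)$, uniformly in the formula and in $H$. By (5) and Step 4, unsatisfiable formulas give $\mathrm{Opt}_{U,V}>c_0$ with probability $1-o(1)$, for an absolute constant $c_0>0$.

Take $r=\lceil C_1N^{1/\alpha}\rceil$ with $C_1$ large. Since $\alpha\le2$, we have $r\ge2b$. The ranks of $U$ and $V$ are at most $(\log n)^\alpha$, and $\log n=O(N^{1/\alpha})$.

Suppose some estimator violates the theorem, where we may assume $1\le\beta<\alpha$. Given a formula, construct $U$ and $V$, sample the adjacency matrices, and run the estimator. Accept if $\mathrm{Loss}_{U,V}(\widehat P)\le c_0$.

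Unsatisfiable formulas are rejected with probability $1-o(1)$. All sufficiently large satisfiable formulas are accepted with probability at least $3/4$, for every $H$. Otherwise infinitely many exceptions, completed by $U=V=0$ at the remaining values of $n$, would form the sequence that the theorem asserts. The total time is $\exp\{O(N^{\beta/\alpha})\}=2^{o(N_0)}$, contradicting randomized ETH. ∎

### D. Proof of Theorem 5

**(a)** Fix $\tau\in(0,1)$ and let $d$ be the rank of $f=f_n$. The slices $f(u,\cdot)$ lie in the unit ball of a $d$-dimensional subspace of $L^2$. Partition $[0,1]$ into $M\le(3/\tau)^d$ cells, within each of which the slices differ by at most $2\tau$. Let $\bar f$ be the average of $f$ over products of cells. Then $\|f-\bar f\|_{L^2}\le4\tau$.

Match the nodes within cells as far as possible. By Cauchy–Schwarz applied to the cell counts, the expected fraction left over is at most $\sqrt{M/n}$. Hence
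$$\mathbb E\,\mathrm{Opt}_{U,V}\le2(16\tau^2+1/n)^{1/2}+\sqrt2\,(M/n)^{1/4}.$$
Here $M=n^{o(1)}$. Let $n\to\infty$ and then $\tau\to0$.

**(b)** In Example 2, take $h=\lfloor(a/2)\log n\rfloor$ and a constant $q$ with $\log(\sqrt q/2)\ge12/a$. Put $\tau=1/(15q)$.

Condition on $V$, on which nodes of the first network are carriers, and on the types of its probes. With probability tending to one, there are $n_0\ge n/3$ carriers and every probe class $C_j$ has at least $n/(3h)$ nodes. The $hn_0$ label coordinates $z_{ij}$ remain independent and uniform.

For a permutation $\pi$, put $v_j=|C_j|^{-1}\sum_{b\in C_j}Ve_{\pi(b)}$. Jensen's inequality gives
$$\mathrm{Loss}_{U,V}(P)^2\ge\frac1{3hn}\sum_{i\text{ carrier}}\ \sum_{j\le h}\{z_{ij}-v_j(\pi(i))\}^2 .$$
Each $v_j$ lies in the ball of radius $\sqrt n$ in the column space of $V$. Fix a $\tau\sqrt n$-net of this ball with at most $(3/\tau)^{2h}$ points, and let $\tilde v_j$ be the net point nearest to $v_j$. If $\mathrm{Loss}_{U,V}(P)\le\tau$, then
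$$\sum_{i,j}\{z_{ij}-\tilde v_j(\pi(i))\}^2\le(\sqrt3+1)^2\tau^2hn\le\frac{hn_0}{9q^2}.$$
So at least half of the $z_{ij}$ lie at distance less than $1/(2q)$ from $\tilde v_j(\pi(i))$.

For fixed $\pi$ and fixed net points, each coordinate does so independently with probability at most $1/q$. The event thus has probability at most $(2/\sqrt q)^{hn_0}$. A union bound gives
$$\mathbb P\{\mathrm{Opt}_{U,V}\le\tau\}\le o(1)+n^n(3/\tau)^{2h^2}(2/\sqrt q)^{hn/3}=o(1),$$
because the last factor is at most $\exp\{-(2-o(1))n\log n\}$. ∎
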